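# The Approximability of Influence Difference Maximization under Linear Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

He and Kempe introduced Influence Difference Maximization to measure how far errors in edge parameters can distort the influence of a seed set. They proved that it is hard to approximate within $n^{1-\epsilon}$ under the Independent Cascade Model. They left the Linear Threshold Model open, expecting it to be about as hard.

We determine, nearly tightly, how far their theorem extends. Under the Linear Threshold Model, the problem is NP-hard to approximate within any constant. It cannot be approximated within $2^{c\sqrt{\log n}}$, for some $c>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$. However, when the solution may use *at most* $k$ seeds, it has a randomized quasi-polynomial time $n^\epsilon$-approximation for every $\epsilon>0$. For this version, assuming the randomized Exponential Time Hypothesis, the best ratio achievable in time $2^{n^{1/D}}$ lies between $2^{\Omega(D)}$ and $(\log n)^{O(D)}$, for $D$ between a large constant and $\sqrt{\log n}$.

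## 1 Introduction

An algorithm for Influence Maximization chooses a few individuals from whom a behavior should spread through a social network. Its input assigns a strength to every social tie. These numbers are estimates, so the predicted influence of a seed set may be far from its true influence.

He and Kempe [9] proposed to compute the largest such discrepancy. They showed that under the Independent Cascade (IC) Model, this is as hard to approximate as Maximum Independent Set. They had no corresponding result for the Linear Threshold (LT) Model, but judged much better approximations to be unlikely. *In the present paper, we show that the LT problem is indeed hard, and that there is a limit to how hard it can be.*

### 1.1 The Linear Threshold Model

Each edge $(u,v)$ of a loopless directed graph on a set $V$ of $n$ nodes has a weight $\theta_{u,v}\ge 0$, with $\sum_u\theta_{u,v}\le 1$. Every node draws an independent uniform threshold from $[0,1]$. Initially, a seed set $S$ is active. A node becomes active once the total weight from its active in-neighbors reaches its threshold. We write $\sigma_\theta(S)$ for the expected final number of active nodes.

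**Definition 1 (Influence Difference Maximization [9]).** Given weights $\theta\ge\theta'$ and an integer $k\geq 1$, find a seed set $S$ maximizing $\delta(S):=\sigma_\theta(S)-\sigma_{\theta'}(S)$. The *exact* version requires $|S|=k$, and the *budget* version requires $|S|\le k$.

He and Kempe define the exact version. They prove hardness first without any size constraint, so their $n^{1-\epsilon}$ bound applies to both versions.

### 1.2 Can the Reduction Be Reused?

The reduction in [9] gives each node many incoming edges of probability 1. A single seed among the corresponding neighbors then cancels the node's contribution to $\delta$. The LT Model does not permit such edges.

In the LT Model, a node's contribution is decided by a random walk (Section 2), which must visit the potential cancelling seeds one after another. When two walks reach the same node, they have the same transition probabilities from there on, so a walk forgets which constraint it was checking. Its only memory is that it stops when it runs into its own past. Our lower bound exploits this memory, and our algorithm exploits the forgetting.

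### 1.3 Hardness and Its Limit

Logarithms are to base 2, and running times omit factors polynomial in the input length. The following theorem is proved in Section 3.

**Theorem 1.** *There are constants $c,D_0>0$ such that the following hold for both versions of Influence Difference Maximization under the LT Model.*

1. *It is NP-hard to approximate within any constant factor.*
2. *No deterministic polynomial-time algorithm approximates it within $2^{c\sqrt{\log n}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*
3. *Let $D=D(n)$ be a nondecreasing integer function, computable in time $\mathrm{poly}(n)$, with $D_0\le D\le\sqrt{\log n}$ for large $n$. Under the randomized Exponential Time Hypothesis, no randomized algorithm approximates it within $2^{cD}$ in time $2^{n^{1/D}}$.*

The hypothesis [11] implies that 3SAT on $N$ variables has no bounded-error algorithm with running time $2^{o(N)}$. Our second theorem, proved in Section 4, shows that Part 3 is nearly optimal for the budget version.

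**Theorem 2.** *For every integer $1\le D\le\log n$, a randomized algorithm approximates the budget version under the LT Model within $(\log n)^{O(D)}$, with high probability, in time $2^{O(Dn^{1/D}\log n)}$. In particular, for every fixed $\epsilon>0$, the ratio $n^\epsilon$ is achievable in time $2^{(\log n)^{O(1/\epsilon)}}$.*

For $D\le\sqrt{\log n}$, using Theorem 2 with parameter $2D$ gives the ratio $(\log n)^{O(D)}$ in time $2^{n^{1/D}}$. The exponents in the two theorems thus differ by a factor $O(\log\log n)$.

Theorem 2 also separates the two models. Unless NP has randomized quasi-polynomial time algorithms, the budget version under the LT Model is not NP-hard to approximate within *any* fixed power of $n$.

### 1.4 Relation to Earlier Work

Setting $\theta'=0$ turns the exact version into the maximization of $\sigma_\theta(S)-k$. It therefore inherits the APX-hardness of LT Influence Maximization, shown by Schoenebeck and Tao [17] and, for acyclic graphs, by Liu and Tao [15]. We know of no stronger published lower bound. He and Kempe [10] and Chen et al. [5] study the different problem of choosing seeds that are good for all parameter settings. The hardness proof in [10] also relies on many incoming edges of probability 1.

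Our proofs borrow several ideas. Amplifying a gap by recursion is classical; see Karger, Motwani and Ramkumar [13]. Making two disjoint paths force each other's routes is the idea behind the switches of Fortune, Hopcroft and Wyllie [6].

The algorithm samples reverse walks, as do Borgs et al. [4]. It uses entropy to compare random walk distributions, following Benjamini et al. [3], and it uses sparse partitions [2, 12]. Its rounding adapts that of Garg, Konjevod and Ravi [7] to a tree of guesses, in the spirit of Grandoni, Laekhanukit and Li [8].

## 2 Models and Preliminaries

We use the live-edge characterization of Kempe, Kleinberg and Tardos [14]. Let each node $v$ independently pick at most one in-neighbor, choosing $u$ with probability $\theta_{u,v}$. Then $\sigma_\theta(S)$ is the expected number of nodes from which following the picks leads to $S$.

We split this choice into a *firm* pick, of probability $\theta'_{u,v}$, and a *fragile* pick, of probability $\theta_{u,v}-\theta'_{u,v}$. The firm picks alone realize the model $\theta'$.

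The *walk from $v$* follows the picks. It stops when there is no pick, or when the next node has already been visited. It *succeeds for $S$* if it reaches $S$ and makes a fragile step before its first visit to $S$. This is exactly the event that $v$ is active under $\theta$ but not under $\theta'$. Hence

$$\delta(S)=\sum_{v\in V}\Pr[\text{the walk from $v$ succeeds for }S].\tag{1}$$

From now on, arcs point in the direction of the walk: the arc $v\to u$ has weight $\theta_{u,v}$. The weight of a path is the product of its arc weights. For a simple path, this is the probability that the walk from its first node begins with that path.

## 3 Approximation Hardness

In this section, we prove Theorem 1. We reduce from Maximum Directed Cut, using the following consequence of the PCP theorem [1, 16].

> There are rational constants $0<\beta<\alpha<1$ and a polynomial-time map from 3-CNF formulas to loopless digraphs $H=([m],F)$ with the following property. If the formula is satisfiable, some $Y\subseteq[m]$ is entered by at least $\alpha|F|$ arcs. Otherwise, every $Y$ is entered by at most $\beta|F|$ arcs.

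Adding isolated vertices, we assume that $m$ is a power of two. Fix a rational $\kappa\in(\beta,\alpha)$ and a power of two $C$ with $\kappa(1-\exp(-C\beta))\ge\beta$. By concavity,

$$\min(\beta,x)\le\kappa\,(1-\exp(-Cx))\qquad\text{for all }x\ge0.\tag{2}$$

For a recursion depth $r\ge1$, set

$$\Lambda=2(4C)^r,\qquad \mu=\frac{\kappa^r}{16r\Lambda^2}.$$

At first, only designated *candidate* nodes may be seeds. Section 3.4 removes this restriction.

### 3.1 The Gadget

We construct gadgets $\Gamma_0,\dots,\Gamma_r$. Each has a main entrance $s$, a main exit $e$, a side entrance $f$ and a side exit $g$.

The gadget has two behaviors. A walk entering an unused gadget at $s$ typically samples many candidates and leaves at $e$. But if the walk has already crossed the gadget from $f$ to $g$, then entering at $s$ can lead it to only one candidate.

There are three kinds of arcs: *ordinary*, *rare* and *tree* arcs. Each ordinary arc has a *share*, and its weight is $1-2\mu$ times its share.

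The gadget $\Gamma_0$ consists of a candidate $s$, one further node $e=f=g$, and an ordinary arc $s\to e$ of share 1.

For $j\ge1$, the gadget $\Gamma_j$ contains $Cm$ copies of $\Gamma_{j-1}$, called its *children*. They are indexed by pairs $a=(i,u)\in[C]\times[m]$, and their entrances and exits are $s^a,e^a,f^a,g^a$. Fix a complete binary tree whose leaves are these pairs. We add the following nodes, none of which is a candidate:

- the side entrance $f$;
- nodes $x_0,\dots,x_C$ and $y_0,\dots,y_C$, where $s=x_0$, $g=y_0$ and $e=y_C$;
- two nodes $p_a,q_a$ for every vertex $a$ of the binary tree.

**Ordinary arcs.** These are the following, with degrees taken in $H$.

| Arc | Share |
|---|---|
| $x_i\to y_i$, for $0\le i\le C$ | $1$ |
| $y_{i-1}\to s^{(i,u)}$ | $\mathrm{indeg}(u)/\lvert F\rvert$ |
| $e^{(i,u)}\to x_i$ | $1$ |
| $f\to s^{(i,u)}$ | $\mathrm{outdeg}(u)/(C\lvert F\rvert)$ |

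**Rare arcs.** For each $i\in[C]$ and $(u,t)\in F$, there is an arc $e^{(i,u)}\to f^{(i,t)}$ of weight $\mu/\mathrm{outdeg}(u)$. The remaining rare arcs have weight $\mu$:

- $x_{i-1}\to x_i$ and $y_i\to y_{i-1}$, for $i\in[C]$;
- $x_C\to q_{\rm root}$ and $p_{\rm root}\to y_C$;
- $q_a\to s^a$ and $g^a\to p_a$, for each leaf $a$.

**Tree arcs.** For each tree vertex $a$ with parent $b$ and sibling $a'$, there are arcs $q_b\to q_a$, $\;q_a\to p_b$ and $p_{a'}\to q_a$, each of weight $1/6$.

At any node of $\Gamma_r$, the outgoing rare arcs have total weight at most $2\mu$, and all outgoing arcs have total weight at most 1.

The ordinary arcs form an acyclic graph. An ordinary path in $\Gamma_j$ visits at most $C$ children and $2C+3$ other nodes, so by induction it has at most $2(4C)^j\le\Lambda$ nodes. The nodes $p_a,q_a$ touch no ordinary arcs, and their outgoing tree arcs weigh at most $1/2$ in total. Thus, from any node, the walks without rare arcs have total weight at most $\Lambda$. Consequently,

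$$\text{the paths from a given node that end with their $i$-th rare arc have total weight at most }(2\Lambda\mu)^i.\tag{3}$$

### 3.2 Forced Routes

For each child $a$ of $\Gamma_j$, we define two routes.

- The route $Q_a$ runs through $x_0,\dots,x_C$, descends through the $q$-nodes from the root to $q_a$, and ends at $s^a$.
- The route $P_a$ starts with $g^a,p_a$ and ascends to $p_{\rm root}$, passing at each level through the sibling's $q$-node. It ends with $y_C,\dots,y_0$.

These two routes are disjoint. For every $a$, the product of their weights is

$$w=\mu^{2C+4}\,6^{-3\log(Cm)}.$$

**Lemma 3.** *Consider a copy of $\Gamma_j$ in $\Gamma_r$. Let $P$ be a simple path inside it from $f$ to $g$. Let $Q$ be a simple path in $\Gamma_r$ from $s$ to a candidate, node-disjoint from $P$. Then $Q$ stays inside the copy and contains exactly one candidate.*

*If $j\ge1$, there is moreover a child $a$ such that $Q$ begins with $Q_a$ and afterwards stays in child $a$. The path $P$ consists of a prefix that first meets child $a$ at $f^a$, then a path inside that child from $f^a$ to $g^a$, and then $P_a$.*

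**Proof.** If $j=0$, the only out-neighbor of $s$ lies on $P$, so $Q$ is the single node $s$.

Let $j\ge1$. We follow $Q$ forwards and $P$ backwards, starting from $x_0\in Q$ and $y_0\in P$.

Suppose that $x_i\in Q$ and $y_i\in P$, with $i<C$. The out-neighbors of $x_i$ are $y_i$ and $x_{i+1}$, so $Q$ continues to $x_{i+1}$. The in-neighbors of $y_i$ are $x_i$ and $y_{i+1}$, so $P$ came from $y_{i+1}$. For $i=C$, the same argument gives $q_{\rm root}\in Q$ and $p_{\rm root}\in P$.

Now suppose that we have reached $q_b\in Q$ and $p_b\in P$, for an internal tree vertex $b$. The predecessor of $p_b$ on $P$ is $q_{a'}$ for some child $a'$ of $b$. Let $a$ be the other child. The in-neighbors of $q_{a'}$ are $q_b\in Q$ and $p_a$, so $P$ came from $p_a$. The out-neighbors of $q_b$ are $q_a$, $q_{a'}$, and the $p$-node of the parent of $b$ if there is one. All but $q_a$ lie on $P$, so $Q$ continues to $q_a$.

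At a leaf $a$, the path $Q$ must continue to $s^a$, and $P$ must have come from $g^a$. Child $a$ can be entered only at $s^a\in Q$ or at $f^a$. Hence $P$ enters it exactly once, at $f^a$. The induction hypothesis for child $a$ completes the proof. ∎

### 3.3 Amplifying the Gap

Let $T$ be a set of candidates in $\Gamma_j$. A *witness* is a pair $(P,Q)$ as in Lemma 3 such that $P$ avoids $T$ and $Q$ ends in $T$. Its weight is the product of the two path weights. Let $\nu_j(T)$ be the total weight of all witnesses, divided by $(\mu w)^j$.

A *scan* is the random path from $s$ to $e$ that follows ordinary arcs, using the shares as probabilities. Let $h_j(T)$ be the probability that the scan meets $T$. A superscript $a$ denotes the corresponding quantity for the part of $T$ in child $a$.

We compare $\nu_j$ with an idealized value $\varphi_j\in[0,1]$. It is defined by $\varphi_0=h_0=\nu_0$ and

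$$\varphi_j(T)=\frac1{C|F|}\sum_{i\in[C]}\ \sum_{(u,t)\in F}\bigl(1-h^{(i,u)}\bigr)\,\varphi^{(i,t)}.\tag{4}$$

**Lemma 4.** *If the formula is satisfiable, then $\varphi_r(T)\ge\alpha^r$ for some $T$. Otherwise, $\varphi_r(T)\le\kappa^r$ for all $T$.*

**Proof.** Suppose that $Y$ is entered by at least $\alpha|F|$ arcs. In $\Gamma_0$, select the candidate. In $\Gamma_j$, use the solution for $\Gamma_{j-1}$ in each child $(i,t)$ with $t\in Y$, and leave the other children empty. Then (4) gives $\varphi_j\ge\alpha\varphi_{j-1}$.

For an unsatisfiable formula, we prove by induction that $\varphi_j\le\kappa^jh_j$. Let $\bar h_i=\frac1{|F|}\sum_{(u,t)\in F}h^{(i,t)}$, and let $\bar h$ be the average of the $\bar h_i$. The scan visits one independent random child for each $i$, so

$$h_j=1-\prod_i(1-\bar h_i)\ge1-\exp(-C\bar h).\tag{5}$$

For fixed $i$, consider the quantity

$$\frac1{|F|}\sum_{(u,t)\in F}(1-h^{(i,u)})\,h^{(i,t)}.$$

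It is at most $\bar h_i$. It is also the expected fraction of arcs entering a random set that contains each $t$ independently with probability $h^{(i,t)}$, so it is at most $\beta$. The induction hypothesis, (2) and (5) now give $\varphi_j\le\kappa^{j-1}\min(\beta,\bar h)\le\kappa^jh_j$. ∎

**Lemma 5.** *For every $T$, we have $\varphi_r(T)/2\le\nu_r(T)\le\varphi_r(T)+\kappa^r$.*

**Proof.** By Lemma 3, a witness in $\Gamma_j$ consists of a witness in a child $a=(i,t)$, the routes $P_a$ and $Q_a$, and a prefix from $f$ to $f^a$. The prefix ends with a rare arc $e^{(i,u)}\to f^{(i,t)}$. Call the prefix *direct* if this is its only rare arc.

A direct prefix avoids $x_0,\dots,x_C$, since they lie on $Q$. It therefore consists of the arc $f\to s^{(i,u)}$, a scan of child $(i,u)$ that avoids $T$, and the final arc. Conversely, because $u\ne t$, every path of this form can be combined with every witness in child $(i,t)$. For fixed $i$ and $(u,t)\in F$, the direct prefixes have total weight

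$$\frac{\mu\,(1-h^{(i,u)})}{C|F|}$$

times a factor between $(1-2\mu)^\Lambda\ge1-2\Lambda\mu$ and 1.

By (3), all other prefixes together have weight at most

$$\sum_{i\ge2}(2\Lambda\mu)^i\le8\Lambda^2\mu^2=\mu\zeta,\qquad\text{where }\zeta=\kappa^r/(2r).$$

Let $\Sigma$ be the right-hand side of (4) with $\nu$ in place of $\varphi$. We have shown that

$$(1-2\Lambda\mu)\,\Sigma\le\nu_j\le\Sigma+\zeta\max_a\nu^a.$$

Induction gives $(1-2\Lambda\mu)^j\varphi_j\le\nu_j\le\varphi_j+(1+\zeta)^j-1$. Finally, $2r\Lambda\mu\le1/2$ and $(1+\zeta)^r-1\le\exp(\kappa^r/2)-1\le\kappa^r$. ∎

### 3.4 The Influence Difference Instance

Obtain $\Gamma$ from $\Gamma_r$ by adding an arc $g\to s$ of weight $\mu$. This arc is entirely fragile ($\theta'=0$), and all other arcs are entirely firm ($\theta'=\theta$). Up to its first seed, a successful walk from $f$ is exactly a witness joined by the new arc. Its probability of success for $T$ is thus $\mu(\mu w)^r\nu_r(T)$.

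We now make seeds outside the candidates ineffective, and make the walks from $f$ dominate the sum (1). Let $k$ be the number of candidates and $|\Gamma|$ the number of nodes of $\Gamma$. Set

$$\tau=\mu(\mu w\kappa)^r,\qquad W=\lceil(2k+1)/\tau\rceil,\qquad M=\lceil|\Gamma|W^3/\tau\rceil.$$

Replace each non-candidate by a *tunnel* of $W^2$ layers with $W$ nodes each. The walk enters a tunnel at a uniformly random node of the first layer. It then moves by firm steps to a uniformly random node of each subsequent layer. From the last layer, it leaves according to the arcs of the original node, which keep their firm or fragile status.

Add $M$ *source* nodes, each of which enters the tunnel of $f$ by a firm step with probability 1. Also add $k$ isolated nodes. Write $M'=M\mu(\mu w)^r$, so that $M\tau=M'\kappa^r$.

**Lemma 6.** *For every set $T$ of candidates, some set $S$ of exactly $k$ nodes has $\delta(S)\ge M'\varphi_r(T)/2$. Conversely, if $|S|\le k$ and $T$ is the set of candidates in $S$, then $\delta(S)\le M'(\varphi_r(T)+3\kappa^r)$.*

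**Proof.** Run the walk from a source with fresh random choices at each step, and without stopping at repetitions. Its sequence of tunnels and candidates follows the transition probabilities of $\Gamma$. Given this sequence, its positions in the layers are independent and uniform.

As long as the sequence has no repetition, neither does the walk. Padding $T$ with isolated nodes and applying Lemma 5 proves the first claim.

For the second claim, cut the sequence after its first repeated element, if there is one. If this element is a candidate, the actual walk stops there. If it is a tunnel, the actual walk stops inside it, except with probability $(1-1/W)^{W^2}\le1/W$. In the truncated sequence, each tunnel occurs at most twice, so the probability of meeting a seed inside a tunnel is at most $2k/W$.

Outside these two exceptional events, success for $S$ implies success for $T$ in $\Gamma$. The sources therefore contribute at most $M'\nu_r(T)+M\tau$ to (1). All other nodes contribute at most $|\Gamma|W^3\le M\tau$. Lemma 5 completes the proof. ∎

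**Proof of Theorem 1.** Let the formula have $N$ variables. After removing duplicate clauses, $m=\mathrm{poly}(N)$. We have $|\Gamma|=m^{O(r)}$, $\;1/\mu=2^{O(r)}$ and $1/w=2^{O(r)}m^{O(1)}$. Hence the instance has at most $(N2^r)^{Ar}$ nodes, for a constant $A\ge1$, and it can be constructed in time polynomial in this bound.

Run an algorithm with ratio less than $(\alpha/\kappa)^r/8$, and let $T$ be the set of candidates it selects. If the formula is satisfiable, Lemmas 4 and 6 show that its output has value greater than $4M'\kappa^r$, and hence that $\varphi_r(T)>\kappa^r$. Otherwise, $\varphi_r(T)\le\kappa^r$. We can compute $\varphi_r(T)$ from (4) and (5), so the algorithm decides satisfiability.

Constant $r$ gives Part 1. Taking $r=\lceil\log N\rceil$ gives $n\le2^{O(r^2)}=N^{O(\log N)}$, and hence Part 2.

For Part 3 and large $N$, choose a large power of two $n$ with

$$\frac{\log n}{D(n)}\le\frac{\log N}2<\frac{\log(2n)}{D(2n)}.$$

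Since $D(n)\le\sqrt{\log n}$, such an $n$ exists and satisfies $\log n\le\log^2N$. Write $D=D(n)$. By monotonicity, $D\log N\le4\log n$. For $r=\lfloor D/(5A)\rfloor$, we obtain

$$Ar(\log N+r)\le(D\log N+D^2)/5\le\log n.$$

We can therefore pad the instance with isolated nodes to exactly $n$ nodes. For suitable constants $c$ and $D_0$, we have $2^{cD}<(\alpha/\kappa)^r/8$. An algorithm as in Part 3 would then decide 3SAT in time $2^{\sqrt N+O(\log^2N)}$. ∎

## 4 An Approximation Algorithm

In this section, we prove Theorem 2. We may assume that $n$ exceeds a large constant and that $\theta\ne\theta'$.

The main step partitions any set of nodes into small parts. Given a short piece of advice about the optimal seed set, we can then test walks. With high probability, walks that avoid the seeds pass the test, and walks that pass it meet seeds in only a few parts. A linear program chooses the advice, and deleting parts at random removes the remaining conflicts.

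### 4.1 Sampling Walks

Let $X_0,X_1,\dots$ be the Markov chain that moves from $v$ to $u$ with probability $\theta'_{u,v}$, and to an absorbing state $\bot$ with the remaining probability. It does not stop at repetitions. In this section, a *prefix* is a sequence $A=(X_0,\dots,X_i)$ with $i<n$.

Let $\gamma=\max_{u,v}(\theta_{u,v}-\theta'_{u,v})$. We generate a *sample* $(A,B)$ as follows.

1. Choose $X_0\in V$ and $i\in\{0,\dots,n-1\}$ uniformly, and run the chain to obtain $A$.
2. If $A$ contains $\bot$ or a repeated node, let $B=\emptyset$.
3. Otherwise, step to $u$ with probability $(\theta_{u,X_i}-\theta'_{u,X_i})/(n\gamma)$, and stop with the remaining probability. Continue as the walk of Section 2, with the nodes of $A$ counting as visited. Let $B$ be the set of new nodes.

A set $S$ *serves* the sample if it avoids $A$ and meets $B$. Let $\mathrm{val}(S)$ be the probability of this event. Splitting the walks in (1) at their first fragile step gives

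$$\delta(S)=n^3\gamma\cdot\mathrm{val}(S).$$

Let $S^*$ be an optimal solution. If the edge $(u,v)$ attains $\gamma$, then $\delta(\{u\})\ge\gamma$. Hence $\mathrm{val}(S^*)\ge n^{-3}$.

Draw $n^{12}$ independent samples, and let $\widehat{\mathrm{val}}(S)$ be the fraction served by $S$. By Hoeffding's inequality and a union bound, with high probability,

$$|\widehat{\mathrm{val}}(S)-\mathrm{val}(S)|\le n^{-5}\qquad\text{for all }S\subseteq V.\tag{6}$$

### 4.2 Grouping Nodes with Similar Futures

Let $\ell=\lceil\log(n+1)\rceil$ and $\eta=1/(36\ell)$. The *scales* are $L=1,2,4,\dots,2^\ell$.

For each scale, let $G_L$ be a geometric time, independent of the chain, with $\Pr[G_L\ge t]=(1-\frac1{2L})^t$. Let $R_L(v)$ be the distribution of $X_{G_L}$ given $X_0=v$. It can be computed by a matrix inversion. Let $d_L(u,v)$ be the total variation distance between $R_L(u)$ and $R_L(v)$.

**Lemma 7.** *For each scale $L$, one can compute in polynomial time a partition $\Pi_L$ of $V$ into parts of $d_L$-diameter at most $\eta$, with the following property. From any starting state, with probability at least $1-n^{-20}$, the states $X_0,\dots,X_L$ meet at most $K_1=O(\ell^7)$ parts.*

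**Proof.** Let $\rho=\eta/(4\ell)$. We construct the partition in phases. At the start of a phase, all unassigned nodes are available.

Pick an available node. Find the least $i\ge0$ such that its ball of radius $2\rho(i+1)$ contains at most twice as many available nodes as its ball of radius $2\rho i$. Then $i\le\ell$. Make the available nodes of the smaller ball a part, and make the larger ball unavailable. Repeat until no node is available.

Each phase assigns at least half of the unassigned nodes, so there are at most $\ell$ phases. Parts have diameter at most $4\rho\ell=\eta$. Parts from the same phase are more than $2\rho$ apart, so a set of diameter at most $2\rho$ meets at most $\ell$ parts.

It remains to cover the trajectory by few such sets. Let $t_0=0$, and let $t_{a+1}$ be the first time $t>t_a$ with $d_L(X_t,X_{t_a})>\rho$. Let $J$ be the number of $a\ge1$ with $t_a\le L$.

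Let $\mathcal M_t$ be the conditional distribution of $X_{G_L}$, given $X_0,\dots,X_t$ and $\min(G_L,t)$. On the event $G_L\ge t$, it equals $R_L(X_t)$. The entropy of $X_{G_L}$ is at most $\ln(n+1)\le\ell$ nats. The chain rule for mutual information and Pinsker's inequality give

$$\ell\ \ge\ \sum_{a=0}^{L-1}\mathbb E\Bigl[\mathrm{KL}\bigl(\mathcal M_{t_{a+1}\wedge L}\,\big\|\,\mathcal M_{t_a\wedge L}\bigr)\Bigr]\ \ge\ 2\rho^2\,\Pr[G_L\ge L]\;\mathbb E[J]\ \ge\ \rho^2\,\mathbb E[J].$$

For the integer $J_0=2\ell/\rho^2$, we thus have $\Pr[J\ge J_0]\le1/2$ from every starting state. By the strong Markov property, $\Pr[J\ge20\ell J_0]\le2^{-20\ell}\le n^{-20}$.

If $J<20\ell J_0$, the trajectory is covered by $20\ell J_0$ sets of diameter at most $2\rho$. We take $K_1=20\ell^2J_0$. ∎

### 4.3 Testing Walks with Short Advice

A *test* is a polynomial-time predicate on prefixes.

**Lemma 8.** *There is an integer $K=O(\ell^{12})$ with the following property. Given $U\subseteq V$ and an integer $b\ge2$, one can compute a partition of $U$ into singletons and parts of size at most $|U|/b$, and enumerate a family of at most $2^{b(\ell+1)}$ tests.*

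*For every $T\subseteq U$, the family contains a test such that, from any starting state and with probability at least $1-n^{-18}$, all prefixes $A$ satisfy:*

*(i) if $A$ avoids $T$, then $A$ passes the test;*

*(ii) if $A$ passes the test, then $A\cap T$ meets at most $K$ parts.*

**Proof.** *The partition.* Call $v\in U$ *heavy* at scale $L$ if more than $|U|/b$ nodes of $U$ are within $d_L$-distance $\eta$ of $v$. Otherwise, call it *light*.

Let $U_L$ consist of the nodes for which $L$ is the largest scale at which they are light. Let $U_0$ consist of the nodes that are heavy at all scales. Split $U_0$ into singletons, and split each $U_L$ according to $\Pi_L$. A part of $U_L$ lies within distance $\eta$ of a light node, so it has size at most $|U|/b$.

*The tests.* At each scale, choose a maximal set of heavy nodes with pairwise distances greater than $2\eta$, and call them *centers*. Their balls of radius $\eta$ are disjoint, so there are fewer than $b$ centers. Assign each heavy node to a center within distance $2\eta$.

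For a node set $Z$, let $N_L(A,Z)$ be the least number of intervals of $L$ consecutive times needed to cover the visits of $A$ to $Z$. Define the *$(Z,L)$-times* as follows: $t_1$ is the time of the first visit to $Z$, and $t_{a+1}$ is the time of the first visit at or after $t_a+L$. These are stopping times. Since greedy covering is optimal, exactly $N_L(A,Z)$ of them occur within $A$.

A test is specified by marking some of the centers at each scale. Let $Z_L$ be the set of heavy nodes assigned to marked centers at scale $L$. The prefix $A$ passes if

$$N_L(A,Z_L)\le K_2:=(2\ell+2)\cdot20\ell/\eta\qquad\text{for all scales }L.$$

*The test for $T$.* Let $\psi_L(v)$ be the probability that the chain started at $v$ visits $T$ during $[G_L,G_L+2L)$. This is the expectation of a fixed $[0,1]$-valued function under $R_L(v)$. Hence $|\psi_L(u)-\psi_L(v)|\le d_L(u,v)$.

Mark the centers with $\psi_L\ge4\eta$, and let $L'=(2\ell+2)L$. We obtain two estimates.

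- **(a)** From $v\in Z_L$, the chain visits $T$ during $[0,L')$ with probability at least $\eta$. Indeed, $\psi_L(v)\ge2\eta$, while $\Pr[G_L\ge2\ell L]\le\exp(-\ell)\le\eta$.
- **(b)** From a heavy node $v\notin Z_L$, the chain visits $T$ during $[L,2L)$ with probability at most $18\eta=1/(2\ell)$. Indeed, $\psi_L(v)\le6\eta$. The independent event $G_L\le L$ has probability at least $1/3$, and it implies $[L,2L)\subseteq[G_L,G_L+2L)$.

*Proof of (i).* Suppose that a prefix avoids $T$ and has $N_L(A,Z_L)>K_2$. Then $N_{L'}(A,Z_L)>20\ell/\eta$. So each of the first $20\ell/\eta$ of the $(Z_L,L')$-times starts an interval of length $L'$ without a visit to $T$. By (a), this has probability at most $(1-\eta)^{20\ell/\eta}\le n^{-20}$.

*Proof of (ii).* Fix a class $U_{L_0}$, where $L_0$ is a scale or 0, and let $Y=T\cap U_{L_0}$. Fix a scale $L>L_0$. All nodes of $Y$ are heavy at scale $L$.

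Let $t_1,t_2,\dots$ be the $(Y,2L)$-times. Let $I_a$ indicate the event that $t_a<\infty$, that $X_{t_a}\notin Z_L$, and that the chain visits $T$ during $[t_a+L,t_a+2L)$. This event is decided before time $t_{a+1}$. By (b), its probability given the history up to $t_a$ is at most $1/(2\ell)$.

Therefore $\exp(I_1+\dots+I_j-j/\ell)$ is a supermartingale in $j$. By the maximal inequality, except with probability $n^{-20}$,

$$I_1+\dots+I_j\le j/\ell+20\ell\qquad\text{for all }j.$$

Now let $A$ pass the test. Its visits to $Y$ lie in the first $N_{2L}(A,Y)$ intervals $[t_a,t_a+2L)$. To cover them by intervals of length $L$, we need the second half of such an interval only if $I_a=1$ or $X_{t_a}\in Z_L$. The latter happens at most $K_2$ times, because the $t_a$ are at least $2L$ apart. Hence

$$N_L(A,Y)\le(1+1/\ell)\,N_{2L}(A,Y)+K_2+20\ell.$$

We start from $N_{2^\ell}(A,Y)\le1$ and iterate at most $\ell$ times. For every power of two $L>L_0$, this gives

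$$N_L(A,Y)\le K_3:=3\bigl(1+\ell(K_2+20\ell)\bigr)=O(\ell^4).$$

If $L_0=0$, then taking $L=1$ shows that $A\cap Y$ has at most $K_3$ nodes. Otherwise, taking $L=2L_0$ covers the visits to $Y$ by $2K_3$ intervals of length $L_0$. Apply Lemma 7 at every starting time less than $n$. Each of the intervals then meets at most $K_1$ parts of $\Pi_{L_0}$.

Summing over the classes proves (ii) with $K=2(\ell+2)K_1K_3$. In total, we excluded $O(n\ell)$ events, each of probability at most $n^{-20}$. ∎

### 4.4 The Linear Program

Let $b=\lceil n^{1/D}\rceil$. We define *cells* at levels $1,\dots,D+1$. The only cell at level 1 is $V$. The cells at level $i+1$ are the parts obtained by applying Lemma 8 to the cells at level $i$. Each cell at level $D+1$ is a singleton $\{v\}$, and we give it the single test "$A$ does not contain $v$."

A *configuration* is a sequence $\omega=(U_1,\xi_1,\dots,U_i,\xi_i)$, where $U_1\supseteq\dots\supseteq U_i$ are cells at levels $1,\dots,i$, and $\xi_j$ is a test for $U_j$. Its depth is $|\omega|=i$. The configurations form a tree of size $2^{O(bD\ell)}$, rooted at the empty sequence. We write $\omega'\succeq\omega$ if $\omega'$ extends $\omega$. Each leaf $\lambda$ ends in a singleton $\{v(\lambda)\}$.

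A prefix *passes* $\omega$ if it passes all tests in $\omega$. It *first fails at* $\omega$ if it passes the parent of $\omega$ but not $\omega$ itself.

The linear program has a variable $y_\omega\ge0$ for each configuration, with $y_{\rm root}=1$. For each sample $d=(A,B)$ and leaf $\lambda$, it has a variable $z_{d,\lambda}\ge0$. This variable is fixed to 0 unless $A$ passes $\lambda$ and $v(\lambda)\in B$.

We maximize $n^{-12}\sum_{d,\lambda}z_{d,\lambda}$, subject to the following constraints for every $\omega$:

$$\sum_\xi y_{(\omega,U,\xi)}\le y_\omega\qquad\text{for each cell $U$ that can follow }\omega,\tag{7}$$

$$\sum_{\lambda\succeq\omega}y_\lambda\le k\,y_\omega,\tag{8}$$

$$\sum_{\lambda\succeq\omega}z_{d,\lambda}\le y_\omega\qquad\text{for each sample }d,\tag{9}$$

$$\sum_{\substack{\omega'\succ\omega\\ A\text{ first fails at }\omega'}}K^{|\omega|-|\omega'|}\,y_{\omega'}\le y_\omega\qquad\text{for each sampled $A$ that passes }\omega.\tag{10}$$

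**Lemma 9.** *With high probability, the optimum of the linear program is at least $\widehat{\mathrm{val}}(S^*)$.*

**Proof.** For each cell $U$ at a level at most $D$, designate the test that Lemma 8 provides for $S^*\cap U$. At level $D+1$, designate the only test. There are at most $n^2$ cells and $n^{12}$ samples. So with probability at least $1-n^{-4}$, properties (i) and (ii) hold for all of them.

Call a configuration *true* if all its cells meet $S^*$ and all its tests are the designated ones. Set $y_\omega=1$ for true configurations. For each sample $d$ served by $S^*$, choose one node of $B\cap S^*$, and set $z_{d,\lambda}=1$ at its true leaf. This is allowed by (i). Set all other variables to 0.

The objective value is $\widehat{\mathrm{val}}(S^*)$, and (7)–(9) hold. Constraint (10) is trivial if $\omega$ is a leaf or is not true.

For the remaining $\omega$, we use induction from the leaves upwards. The left side of (10) equals $1/K$ times a sum over the true children of $\omega$. A child contributes 1 if $A$ fails it, and its own left side otherwise. So each child contributes at most 1.

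If a child's contribution is positive, then $A$ fails a designated test at or below that child. By (i), or by the definition of the test at a leaf, $A$ then meets $S^*$ inside the child's cell. By (ii), at most $K$ children have this property, while the root has only one true child. ∎

### 4.5 Rounding

Let $p=1/(8(D+1)K)$. We *select* configurations from the top down, beginning with the root. For each selected $\omega$, and independently for each cell $U$ that can follow it, select at most one child $(\omega,U,\xi)$. Each such child is chosen with probability $p\,y_{(\omega,U,\xi)}/y_\omega$, which is possible by (7).

Each $\omega$ is thus selected with probability $p^{|\omega|}y_\omega$. Let $S$ consist of the nodes $v(\lambda)$ of the selected leaves. Output $S$ if $|S|\le k$, and $\emptyset$ otherwise.

**Lemma 10.** *The output serves each sample $d=(A,B)$ with probability at least $\frac{p^{D+1}}{16}\sum_\lambda z_{d,\lambda}$.*

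**Proof.** Let $Z=\sum_{\lambda\text{ selected}}z_{d,\lambda}/y_\lambda$. Let $\mathcal E$ be the event that $S$ avoids $A$, that $|S|\le k$, and that $Z\le8$.

Condition on the selection of a leaf $\lambda$ with $z_{d,\lambda}>0$. Let $\omega'$ be a configuration off the path from the root to $\lambda$, and let $\omega$ be the deepest common ancestor of $\omega'$ and $\lambda$. The conditional probability of selecting $\omega'$ is at most

$$p^{|\omega'|-|\omega|}\,y_{\omega'}/y_\omega.$$

Summing over the $D+1$ choices of $\omega$ gives three bounds.

- The prefix $A$ passes $\lambda$. If $S$ meets $A$, then $A$ first fails at a selected configuration off the path. By (10) and $pK\le1$, this has probability at most $(D+1)pK=1/8$.
- By (8), the expected number of other selected leaves is at most $(D+1)pk\le k/8$. So $|S|>k$ has probability at most $1/8$.
- By (9), the expectation of $Z$ is at most $1+(D+1)p\le2$. So $Z>8$ has probability at most $1/4$.

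Hence $\Pr[\mathcal E\mid\lambda\text{ selected}]\ge1/2$. The sample is served whenever $\mathcal E$ holds and $Z>0$. The probability of this is at least

$$\frac18\,\mathbb E[Z\,\mathbf 1_{\mathcal E}]\ \ge\ \frac18\sum_{\lambda:\,z_{d,\lambda}>0}\frac{z_{d,\lambda}}{y_\lambda}\cdot p^{D+1}y_\lambda\cdot\frac12.\qquad∎$$

**Proof of Theorem 2.** Let $R=16/p^{D+1}$. Since $D\le\log n$, we have $R=(\log n)^{O(D)}$. Assume that (6) and the conclusion of Lemma 9 hold.

Suppose first that $R\le n$. By Lemma 10, the expected empirical value of the output is at least $\widehat{\mathrm{val}}(S^*)/R\ge n^{-4}/2$. Since values are at most 1, each rounding attains at least $\widehat{\mathrm{val}}(S^*)/(2R)$ with probability at least $n^{-4}/4$. We round $n^5$ times and keep the output with the largest empirical value. By (6), with high probability, its true value is at least $\mathrm{val}(S^*)/(8R)$.

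If $R>n$, we return the single node with the largest empirical value. Every sample served by $S^*$ is served by one of its nodes alone, so some node has value at least $\mathrm{val}(S^*)/n$. By (6), we obtain a $2n$-approximation.

The running time is polynomial in the input length and in $2^{bD\ell}$, as claimed. For the last statement of the theorem, take $D=\lfloor c'\epsilon\log n/\log\log n\rfloor$ with a sufficiently small constant $c'>0$. ∎

## 5 Discussion

We showed that Influence Difference Maximization under the LT Model has no constant-factor approximation unless P = NP. For the budget version, and under standard complexity assumptions, it is nevertheless much easier than under the IC Model.

Several questions remain. Our $n^\epsilon$-approximation takes quasi-polynomial time, and we do not know whether polynomial time suffices. Nor do we know whether the bound $2^{\Omega(\sqrt{\log n})}$ can be raised. The square root arises because each of the $r$ levels of our gadget costs a factor $2^{\Theta(r)}$ in probability.

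The two theorems also treat the size constraint differently. The algorithm discards seeds, and adding seeds back can decrease $\delta$, so Theorem 2 does not cover the exact version. The reduction uses the bound $k$ to make seeds in tunnels ineffective, so Theorem 1 does not cover the problem without a size constraint.

Finally, our results concern multiplicative approximation. In the hard instances, $\delta$ is a small fraction of the maximum influence. They therefore do not rule out efficient detection of instability that affects a constant fraction of that influence.
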